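# On the Convergence of Plug-and-Play Algorithms with Unfrozen Nonlocal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play (PnP) algorithms regularize an inverse problem by calling a denoiser inside ISTA or ADMM. For nonlocal means (NLM), the standard convergence guarantees require the weights to be frozen after a few iterations, which makes the denoiser linear. This raises three questions. Can the iterates blow up if the weights keep changing? Is there a form of NLM for which they always converge? At what rate? We answer these questions for linear inverse problems. (i) PnP-ISTA and PnP-ADMM remain bounded under an arbitrary sequence of symmetric denoisers. (ii) Doubly stochastic patchwise NLM, with weights computed from its own input, is exactly a proximal operator. With this denoiser, both algorithms converge for every forward model $A$, every bandwidth and every initialization, provided the step size or penalty is at most $1/\|A\|^2$. The convergence is generically linear. We also prove that the bound $1/\|A\|^2$ is sharp, and that pixelwise NLM can oscillate forever at every smaller step size.

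## 1 Introduction

In inpainting, deblurring and superresolution, an image in $\mathbb R^n$ has to be estimated from data $b$ produced by a known linear model $A\neq0$. The variational approach minimizes the sum of a regularizer and the loss
$$f(x)=\tfrac12\|Ax-b\|^2 .$$
PnP regularization [1, 2] runs a proximal algorithm for this problem, with a denoiser in place of the proximal step of the regularizer. Nonlocal means [3] was among the first denoisers used in this way. It has the form $x\mapsto W(x)x$, where the stochastic matrix $W(x)$ is obtained by comparing patches of $x$.

The dependence of $W$ on $x$ is what makes NLM effective, but the convergence theory removes it. Following [2], the weights are updated for a few iterations and then frozen [4]. Athalye, Chaudhury and Kumar [5] proved that, with a frozen symmetric denoiser, PnP-ISTA and PnP-ADMM are contractions exactly when $\mathcal N(I-W)\cap\mathcal N(A)=\{0\}$. Later work on nonsymmetric denoisers [6, 7] and on trainable ones [8] also fixes the weights or the image from which they are computed.

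There are known obstacles to unfreezing. NLM can be expansive even after doubly stochastic normalization [9], and convergence is obtained in [9] by varying the strength of the denoiser. The Jacobian of the usual NLM is not symmetric [10]. The nonconvex theory of PnP treats MMSE denoisers and networks designed to be proximal operators [11–14]. Convergence of the iterates in that framework also needs a bound on them, which is usually assumed or deduced from coercivity.

We show that freezing is unnecessary for a natural form of NLM. Our results are as follows.

(i) For every sequence of symmetric denoisers, however chosen, PnP-ISTA and PnP-ADMM are bounded throughout the parameter ranges of [5] (Theorem 1). No spectral gap, irreducibility or condition on $A$ is needed.

(ii) NLM with Sinkhorn normalization [15] and patchwise aggregation [3] is the proximal operator of a bounded regularizer (Theorem 2). With weights recomputed at every iteration, both algorithms converge from every initialization (Theorem 3). The rate is generically linear (Theorem 4). To our knowledge, this is the first convergence theorem for PnP-ISTA and PnP-ADMM with unfrozen NLM of fixed bandwidth.

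(iii) The parameter range in (ii) is sharp, global contractivity is false, and the aggregation step cannot be omitted (Theorems 5 and 6).

Several ingredients have precedents. Entropic variational descriptions of nonlocal weights appear in [16, 17], where they lead to alternating minimization schemes. Sander et al. [18] observed that Sinkhorn normalization turns attention into a gradient field. Our additional observation is that positive semidefiniteness makes the potential of NLM *convex*, which is the property that characterizes proximal operators [19]. Once boundedness is known, we use the standard Łojasiewicz argument [20, 21]; see [22] for nonconvex ADMM. Theorem 1 is related to the boundedness theorems for the perceptron [23] and for products of affine projections [24].

Section 2 describes the algorithms and the denoiser. Section 3 states the convergence results, and Section 4 gives the counterexamples. All proofs are in the Appendix.

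## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the all-ones vector, and $e_i$ for the standard basis vectors. As in [5], a *symmetric denoiser* is a nonnegative, symmetric, positive semidefinite matrix $W$ with $We=e$. Such a matrix satisfies $0\preceq W\preceq I$ and
$$I-W=\sum_{i<j}W_{ij}(e_i-e_j)(e_i-e_j)^\top. \tag{1}$$

Given a denoiser $\mathcal D$ and $\gamma>0$, PnP-ISTA is the iteration $x_{k+1}=\mathcal D(x_k-\gamma\nabla f(x_k))$. PnP-ADMM is
$$x_k=\operatorname{prox}_{\gamma f}(y_{k-1}-z_{k-1}),\qquad y_k=\mathcal D(x_k+z_{k-1}),\qquad z_k=z_{k-1}+x_k-y_k .$$
In both algorithms, let $u_k$ and $y_k$, $k\ge0$, denote the input and output of the denoiser. Put $G=I-\gamma A^\top A$ and $q=\gamma A^\top b$. Then
$$u_{k+1}=u_k-\Lambda(u_k-q-Gy_k),\qquad 
\Lambda=\begin{cases}I&\text{for ISTA},\\ (I+\gamma A^\top A)^{-1}&\text{for ADMM}.\end{cases} \tag{2}$$
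For ISTA this is immediate. For ADMM it follows from $z_k=u_k-y_k$ and $u_{k+1}=z_k+\Lambda(2y_k-u_k+q)$. We write (2) with $y_k=\mathcal D(u_k)$ as $u_{k+1}=T(u_k)$. The fixed points of $T$ are the solutions of $u=q+G\mathcal D(u)$.

We next define the denoiser. The pixels form a periodic grid, and a patch is a set $\mathcal P$ of $p$ distinct offsets. Let $(S_\tau x)_i=x_{i+\tau}$. A *window* is a nonnegative, symmetric, positive semidefinite matrix $H$ with unit diagonal. Examples are the hat window of [2] and the global window $ee^\top$. Let $m$ be the largest row sum of $H$. For a bandwidth $h>0$, the NLM kernel is
$$K_{ij}(x)=H_{ij}\exp\Big(-\frac{d_{ij}(x)}{2h^2}\Big),\qquad d_{ij}(x)=\frac1p\sum_{\tau\in\mathcal P}(x_{i+\tau}-x_{j+\tau})^2 .$$
It is positive semidefinite by the Schur product theorem. There is a unique positive vector $a=a(x)$ such that
$$\Pi(x)=\operatorname{diag}(a)K(x)\operatorname{diag}(a)$$
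is doubly stochastic (see Appendix A.3). This is the Sinkhorn normalization used in [9, 15].

**Definition 1.** For a matrix $Z$, let $\overline Z=\frac1p\sum_{\tau\in\mathcal P}S_\tau^\top ZS_\tau$. The *patchwise NLM denoiser* is
$$\mathcal D(x)=W(x)x,\qquad W(x)=\overline{\Pi(x)} .$$

Thus each patch is replaced by a weighted average of patches, and the $p$ resulting estimates of each pixel are averaged. Every $W(x)$ is a symmetric denoiser. For $p=1$, the map $\mathcal D$ is the doubly stochastic bilateral filter.

## 3 Results and Discussion

### 3.1 Arbitrary Symmetric Denoisers

Call $\gamma$ *admissible* if $0<\gamma<2/\|A\|^2$ for ISTA, or $\gamma>0$ for ADMM. When $y_k=W_ku_k$, recursion (2) becomes
$$u_{k+1}=Q(W_k)u_k+s,\qquad Q(W)=I-\Lambda+\Lambda GW,\qquad s=\Lambda q. \tag{3}$$
We start from a quantitative form of [5, Theorems 1 and 2].

**Lemma 1.** *For admissible $\gamma$, there is $c>0$ such that, for all symmetric denoisers $W$ and all $u$,*
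$$\|u\|^2-\|Q(W)u\|^2\ge c\,\big(u^\top(I-W)u+\|Au\|^2\big).$$

In particular $\|Q(W)\|\le1$, but this only gives $\|u_k\|=O(k)$. There is in general no uniform contraction factor: NLM weights decay as the contrast grows, so $W_k$ can approach a reducible matrix. Nevertheless, the iterates cannot escape.

**Theorem 1.** *For every $A$ and admissible $\gamma$, there is $C<\infty$ such that, for every $b$, every $u_0$ and every sequence of symmetric denoisers $W_k$, the iterates (3) satisfy*
$$\|u_k\|\le\|u_0\|+C\|b\|\qquad(k\ge0).$$

The matrices $W_k$ may depend on the iterates in any way. The theorem therefore applies to unfrozen DSG-NLM [2], and to any network that outputs a symmetric denoiser. The proof does not give an explicit $C$.

### 3.2 Patchwise Nonlocal Means

In this subsection, $\mathcal D$ is the denoiser of Definition 1. To see what can be expected, take two pixels, $p=1$ and $H=ee^\top$. Then $\mathcal D$ preserves the mean and maps the difference $t$ to $t\tanh(t^2/4h^2)$. This function has slope greater than one in places, but it is increasing. The corresponding property holds in general.

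Let $\mathcal Z$ be the set of symmetric stochastic matrices that vanish wherever $H$ does. With the convention that zero entries contribute zero, define
$$\mathcal C(Z)=\frac{h^2}2\sum_{i,j}Z_{ij}\log\frac{Z_{ij}}{H_{ij}}\qquad(Z\in\mathcal Z).$$
A frozen symmetric denoiser $W$ is the proximal operator of the convex function
$$g_W(z)=\sup_x\big(z^\top x-\tfrac12x^\top Wx\big)-\tfrac12\|z\|^2,$$
which equals $\frac12z^\top(W^{-1}-I)z$ when $W$ is invertible [4].

**Theorem 2.** *For every patch, window and bandwidth, the function*
$$\varphi(x)=\tfrac12\|x\|^2-h^2\sum_i\log a_i(x)$$
*is real analytic and convex, with $\nabla\varphi=\mathcal D$ and $\nabla^2\varphi(x)\succeq W(x)$. Moreover, $\mathcal D(x)$ is the unique minimizer of $\frac12\|z-x\|^2+g(z)$ over $z$, where*
$$g(z)=\min_{v\in\mathbb R^n}\big\{g_{W(v)}(z)+\mathcal C(\Pi(v))\big\},\qquad -\tfrac12nh^2\log m\le g\le0. \tag{4}$$

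So unfreezing amounts to optimizing the frozen regularizer over the guide image $v$, at an entropy cost. Since $g$ is bounded, $\gamma f+g$ is never coercive when $A$ has a nontrivial null space. Theorem 1 supplies the missing compactness, and we obtain our main result.

**Theorem 3.** *Let $A$, $b$, the patch, the window and the bandwidth be arbitrary, and let $0<\gamma\le1/\|A\|^2$. From every initialization, the iterates of PnP-ISTA and PnP-ADMM converge, and $\sum_k\|u_{k+1}-u_k\|<\infty$. The sequences $x_k$ and $y_k$ have a common limit $x^*$, which satisfies*
$$x^*=\mathcal D(x^*-\gamma\nabla f(x^*))$$
*and is a stationary point of $\gamma f+g$. The same holds if $y_k=\mathcal D(u_k)+\eta_k$, where $\|\eta_k\|$ decays geometrically.*

The last assertion allows the Sinkhorn loop to be stopped after finitely many steps at each iteration.

**Remark 1.** For exact PnP-ISTA, the objective $\gamma f+g$ is nonincreasing and
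$$\min_{k<N}\frac{\|u_{k+1}-u_k\|^2}{n}\le\frac1N\Big(\frac{2\gamma f(x_0)}n+h^2\log m\Big). \tag{5}$$
Thus the residual per pixel is controlled by the initial loss per pixel and the window, independently of the image size.

We now turn to linear convergence, meaning $\|u_k-u^*\|\le C\theta^k$ for some $C$ and $\theta<1$. Call the problem *regular* if $I-G\mathcal D'(u)$ is invertible at every fixed point $u$. For a connected graph $\Gamma$ on the pixels, let $\mathcal H_\Gamma$ be the set of positive definite windows whose off-diagonal entries are positive exactly on the edges of $\Gamma$. We regard $\mathcal H_\Gamma$ as an open set in the space of edge weights.

**Theorem 4.** *Let $0<\gamma\le1/\|A\|^2$.*

*(a) If $Ae\ne0$, the problem is regular for every $b$ and almost every $H\in\mathcal H_\Gamma$.*

*(b) If $A$ is injective, the problem is regular for every $H$ and almost every $b$.*

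*(c) In a regular problem, both algorithms converge linearly from every initialization. If also $\gamma<1/\|A\|^2$, then for almost every $u_0$ the map $T$ is a contraction near the limit, in the norm $\|(\Lambda G)^{-1/2}\,\cdot\,\|$.*

The condition $Ae\neq0$ holds for inpainting, deblurring and superresolution [5]. For these problems, an arbitrarily small generic perturbation of the window weights therefore gives linear convergence. The frozen contraction theorem is what yields the transversality needed in (a).

## 4 Counterexamples

The examples in this section are analytic, and all use $A=I$. Recursion (2) then reads
$$u_{k+1}=\alpha u_k+\beta y_k+(1-\alpha-\beta)b, \tag{6}$$
where $(\alpha,\beta)=(0,1-\gamma)$ for ISTA and $(\alpha,\beta)=\big(\frac{\gamma}{1+\gamma},\frac{1-\gamma}{1+\gamma}\big)$ for ADMM. Since $0\le\alpha<1$, convergence of $y_k$ implies convergence of $u_k$.

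With frozen weights, the fixed point is unique, and one may take any $\gamma<2$ in ISTA and any $\gamma$ in ADMM [5]. Both features are lost on unfreezing.

**Theorem 5.** *Let $\mathcal D$ be patchwise NLM, and suppose that every row of $H$ sums to $m$, where $\log m\ge4(p+2)$. Then $\mathcal D'(v)$ has an eigenvalue at least $\log m/(16(p+2))$ for some $v$. Consequently, for $A=I$, any $\gamma\ne1$ and all sufficiently large $m$, there is $b$ such that:*

*(a) if $\gamma<1$, the map $T$ has more than one fixed point;*

*(b) if $\gamma>1$, both algorithms fail to converge for almost every $u_0$.*

Hence $1/\|A\|^2$ is the best threshold that is independent of the window, and $T$ need not be a global contraction in any norm.

The *pixelwise* forms of NLM omit the aggregation step. They are $u\mapsto Z(u)u$, with either $Z=\Pi$ or the classical normalization $Z=\operatorname{diag}(Ke)^{-1}K$. For these forms, no small step size guarantees convergence.

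**Theorem 6.** *Consider either pixelwise form on a square periodic grid, with $H=ee^\top$, any $h>0$, and $\mathcal P=\{-r,\dots,r\}^2$ for some $r\ge1$. Let $A=I$ and $0<\gamma<1$. For each algorithm and all sufficiently large grids, there are $b$ and a nonempty open set of initial points $u_0$ from which the iterates do not converge.*

In this example, $b$ consists of four bright pixels on a black background. Two opposite pairs of these pixels brighten and dim in alternation.

## 5 Conclusion

We proved that PnP-ISTA and PnP-ADMM stay bounded under arbitrary changes of a symmetric denoiser. For doubly stochastic patchwise NLM, they converge without freezing, for every linear forward model, up to the sharp threshold $1/\|A\|^2$. Global contractivity can fail, but linear convergence survives generically.

Two limitations remain. For unfrozen DSG-NLM we obtain boundedness only. Also, when $A$ is not injective, our linear rate requires a generic window. We do not know whether generic data suffice for the exact hat window.

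## A Appendix

### A.1 Proof of Lemma 1

Let $y=Wu$. For ISTA,
$$\|u\|^2-\|Gy\|^2=u^\top(I-W^2)u+y^\top(I-G^2)y\ge u^\top(I-W)u+\gamma(2-\gamma\|A\|^2)\|Ay\|^2 .$$
The claim follows because $\|Au\|\le\|Ay\|+\|A\|\|u-y\|$ and $\|u-y\|^2\le u^\top(I-W)u$.

For ADMM, put $x=\Lambda(2y-u)$ and $z=u-y$. Then $Q(W)u=x+z$ and $z=y-x-\gamma A^\top Ax$. Expanding gives
$$\|u\|^2-\|Q(W)u\|^2=\|x-y\|^2+2y^\top z+2\gamma\|Ax\|^2,$$
where $y^\top z=u^\top W(I-W)u\ge0$. Up to constants depending only on $A$ and $\gamma$, the right side dominates $\|z\|^2$. It therefore dominates both $u^\top(I-W)u=y^\top z+\|z\|^2$ and $\|Au\|^2=\|Ax+A(y-x)+Az\|^2$. ∎

### A.2 Proof of Theorem 1

For a given sequence $W_k$, the iterate $u_k$ is linear in $(u_0,b)$, and $\|Q(W_k)\|\le1$. It therefore suffices to fix $b$ and bound all trajectories that start at $0$. Applying this to a basis of data vectors gives $C$.

Let $\Gamma$ be a set of unordered pairs of distinct pixels. Say that $W$ is *supported on* $\Gamma$ if its off-diagonal entries vanish outside $\Gamma$. Let $C_\Gamma$ be the supremum of $\|u_k\|$ over all trajectories from $0$ whose denoisers are supported on $\Gamma$. Suppose that the theorem fails, and choose a minimal $\Gamma$ with $C_\Gamma=\infty$.

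**Step 1: an escape direction.** For each large integer $R$, take such a trajectory whose norm exceeds $R+1$. Stop it at the first time this happens, and keep the part that starts at the last earlier time with norm at most $R$. Relabel this part as $v_0,\dots,v_N$, with denoisers $W_0,\dots,W_{N-1}$. Then
$$R-\|s\|\le\|v_0\|\le R,\qquad R<\|v_k\|\le R+1\quad(0<k<N),\qquad\|v_N\|>R+1 .$$
All asymptotic estimates below are for $R\to\infty$ and are uniform in $k$. For $k<N$, we have $\|Q(W_k)v_k\|\ge R-\|s\|$, so Lemma 1 gives
$$v_k^\top(I-W_k)v_k+\|Av_k\|^2=O(R). \tag{7}$$
Along a subsequence, $v_0/R$ tends to a unit vector $\nu$. By (7), $A\nu=0$. Hence $\Lambda\nu=G\nu=\nu$ and $\nu^\top s=0$.

Let $\Gamma'=\{\{i,j\}\in\Gamma:\nu_i=\nu_j\}$. If $W'$ is supported on $\Gamma'$, then $W'\nu=\nu$ by (1), and so
$$Q(W')\nu=Q(W')^\top\nu=\nu. \tag{8}$$
If $\Gamma'=\Gamma$, every trajectory from $0$ would be orthogonal to $\nu$, contradicting $v_0/R\to\nu$. Thus $\Gamma'\subsetneq\Gamma$, and $C':=C_{\Gamma'}$ is finite.

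**Step 2: removing the other edges.** Define
$$L_k=\sum_{\{i,j\}\in\Gamma\setminus\Gamma'}(W_k)_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad W_k'=W_k+L_k,\qquad\varepsilon_k=L_kv_k .$$
The matrix $W'_k$ is a symmetric denoiser supported on $\Gamma'$. Since $0\preceq L_k\preceq I-W_k\preceq I$, estimate (7) gives $\|\varepsilon_k\|=O(\sqrt R)$. Also,
$$v_{k+1}=Q(W_k')v_k+s-\Lambda G\varepsilon_k,\qquad\|\Lambda G\|\le1 .$$
Write $v_k=\lambda_k\nu+r_k$ with $r_k\perp\nu$, so that $\lambda_0=R+o(R)$ and $\|r_0\|=o(R)$. By (8),
$$\lambda_{k+1}=\lambda_k-\nu^\top\varepsilon_k,\qquad r_{k+1}=Q(W_k')r_k+s-(I-\nu\nu^\top)\Lambda G\varepsilon_k .$$
Let $\sigma_k=\sum_{l<k}\|\varepsilon_l\|$. Comparing $r_k$ with the trajectory from $0$ driven by the $W_k'$, we get
$$|\lambda_k-\lambda_0|\le\sigma_k,\qquad\|r_k\|\le\|r_0\|+C'+\sigma_k. \tag{9}$$

**Step 3: the removed edges pull inward.** We show by induction that, for large $R$, $\sigma_k\le1$ for all $k\le N$. This is clear for $k=0$.

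Suppose that $\sigma_{k-1}\le1$. By (9), $v_l/R=\nu+o(1)$ for all $l<k$. So $(v_l)_i-(v_l)_j$ has the sign of $\nu_i-\nu_j$ on $\Gamma\setminus\Gamma'$, and
$$\nu^\top\varepsilon_l=\sum_{\Gamma\setminus\Gamma'}(W_l)_{ij}\,|(v_l)_i-(v_l)_j|\,|\nu_i-\nu_j|\ge\kappa\|\varepsilon_l\|,\qquad\kappa=\min_{\Gamma\setminus\Gamma'}\frac{|\nu_i-\nu_j|}{\sqrt2}>0 .$$
Moreover, $\sigma_k\le1+O(\sqrt R)$. It follows that $0<\lambda_k\le\lambda_0-\kappa\sigma_k$, and
$$\begin{aligned}\|v_k\|^2&\le(\lambda_0-\kappa\sigma_k)^2+(\|r_0\|+C'+\sigma_k)^2\\
&=\|v_0\|^2+2C'\|r_0\|+C'^2-\sigma_k\big(2\kappa\lambda_0-2\|r_0\|-2C'-(1+\kappa^2)\sigma_k\big)\\
&\le R^2+o(R)-\kappa R\,\sigma_k .\end{aligned}$$
Since $\|v_k\|>R$, we get $\sigma_k=o(1)$, which completes the induction. At $k=N$, the same estimate gives $(R+1)^2\le R^2+o(R)$, a contradiction. ∎

### A.3 Proof of Theorem 2

**The scaling.** The function $\omega\mapsto\frac12\sum_{i,j}K_{ij}\exp(\omega_i+\omega_j)-\sum_i\omega_i$ is strictly convex and coercive, because $K\ge0$ and $K_{ii}=1$. With $a_i=\exp\omega_i$, its stationarity equations are $a_i(Ka)_i=1$. Thus $a$ exists and is unique. The Hessian at the minimizer is $I+\Pi\succ0$. By the analytic implicit function theorem, $a$ depends analytically on $K$. Hence $\Pi$ and $\varphi$ are analytic in $x$ and in the entries of $H$.

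**The potential.** For $Z\in\mathcal Z$, we have $\sum_{i,j}Z_{ij}d_{ij}(x)=2x^\top(I-\overline Z)x$. On the support of $H$,
$$\log\Pi_{ij}=\log a_i+\log a_j+\log H_{ij}-\frac{d_{ij}}{2h^2}.$$
Combining these identities gives
$$\frac{h^2}2\sum_{i,j}Z_{ij}\log\frac{Z_{ij}}{\Pi_{ij}(x)}=\varphi(x)-\tfrac12x^\top\overline Zx+\mathcal C(Z).$$
The left side is a sum of relative entropies. It is nonnegative and vanishes at $Z=\Pi(x)$. Therefore
$$\varphi(x)=\max_{Z\in\mathcal Z}\big\{\tfrac12x^\top\overline Zx-\mathcal C(Z)\big\},\quad\text{attained at }Z=\Pi(x). \tag{10}$$
Fix $x$. By (10), the smooth function $y\mapsto\varphi(y)-\frac12y^\top W(x)y$ attains its minimum at $y=x$. Hence $\nabla\varphi(x)=W(x)x$ and $\nabla^2\varphi(x)\succeq W(x)$. Although $\mathcal Z$ generally contains indefinite matrices, the maximizer $\Pi(x)$ is congruent to $K(x)$. So $W(x)\succeq0$, and $\varphi$ is convex.

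**The regularizer.** We have $\mathcal C(I)=0$ and $\overline Z\preceq I$. The log-sum inequality, applied to each row, gives $\mathcal C(Z)\ge-\frac12nh^2\log m$. Thus
$$0\le\varphi(x)-\tfrac12\|x\|^2\le\tfrac12nh^2\log m. \tag{11}$$
Set $g=\varphi^*-\frac12\|\cdot\|^2$, where $\varphi^*$ is the convex conjugate. Then (11) gives the bounds in (4). Minimizing $\frac12\|z-x\|^2+g(z)$ is the same as minimizing $\varphi^*(z)-x^\top z$, whose set of minimizers is $\partial\varphi(x)=\{\mathcal D(x)\}$.

Finally, conjugating (10) gives $g\le g_{W(v)}+\mathcal C(\Pi(v))$ for every $v$. Given $z$, the supremum defining $\varphi^*(z)$ is attained at some $v$ by (11), and then $z=W(v)v$. For this $v$, both sides equal $\frac12v^\top W(v)v+\mathcal C(\Pi(v))-\frac12\|z\|^2$. ∎

### A.4 Proof of Theorem 3 and Remark 1

We use the Łojasiewicz inequality in the following form [20, 21]. If $V$ is real analytic and equals $V_\infty$ on a compact set, then there are $C$ and $\vartheta\in[\frac12,1)$ such that $|V-V_\infty|^\vartheta\le C\|\nabla V\|$ near that set.

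Apply Theorem 1 with $W_k=W(u_k)$. The errors add at most $\sum_k\|\eta_k\|$ to the bound, so $u_k$ is bounded.

The matrices $G$ and $\Lambda$ commute, with $0\preceq G\preceq I$ and $\frac12I\preceq\Lambda\preceq I$. Write $u_k=q+G^{1/2}w_k+r_k$, where $w_k$ is in the range of $G$ and $r_k\in\mathcal N(G)$. Then $w_k$ is bounded. Define
$$\mathcal E(w)=\tfrac12\|w\|^2-\varphi(q+G^{1/2}w).$$
Recursion (2) splits into
$$r_{k+1}=(I-\Lambda)r_k,\qquad\Delta_k:=w_{k+1}-w_k=-\Lambda\big(\nabla\mathcal E(w_k)+\xi_k\big),$$
where $\xi_k=G^{1/2}(\mathcal D(u_k-r_k)-y_k)$. Now $\|r_k\|\le2^{-k}\|r_0\|$, and $\mathcal D$ is Lipschitz on bounded sets. So $\|\xi_k\|\le t_k:=t_0\theta^k$ for some $t_0>0$ and $\theta\in(0,1)$.

By the convexity of $\varphi$ and $\Lambda^{-1}\succeq I$,
$$\mathcal E(w_{k+1})-\mathcal E(w_k)\le\nabla\mathcal E(w_k)^\top\Delta_k+\tfrac12\|\Delta_k\|^2\le-\tfrac12\|\Delta_k\|^2+t_k\|\Delta_k\|\le-\tfrac14\|\Delta_k\|^2+t_k^2 .$$
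Put $V(w,t)=\mathcal E(w)+2t^2/(1-\theta^2)$, $V_k=V(w_k,t_k)$ and $\delta_k=\|\Delta_k\|+t_k$. Then
$$V_k-V_{k+1}\ge\tfrac15\delta_k^2,\qquad\|\nabla V(w_k,t_k)\|\le C\delta_k. \tag{12}$$
So $V_k$ decreases strictly to a finite limit $V_\infty$, and $V=V_\infty$ on the compact set of cluster points of $(w_k,t_k)$. Let $\epsilon_k=V_k-V_\infty>0$. For large $k$, the Łojasiewicz inequality gives $\epsilon_k^\vartheta\le C'\delta_k$. By concavity,
$$\epsilon_k^{1-\vartheta}-\epsilon_{k+1}^{1-\vartheta}\ge(1-\vartheta)\frac{\epsilon_k-\epsilon_{k+1}}{\epsilon_k^\vartheta}\ge\frac{1-\vartheta}{5C'}\,\delta_k .$$
Thus $\sum_k\delta_k<\infty$. Hence $u_k$ has finite length and converges to a fixed point $u^*$.

It follows that $y_k\to x^*:=\mathcal D(u^*)$ and $u^*=x^*-\gamma\nabla f(x^*)$. For ADMM, we also get $z_k\to u^*-x^*$ and $x_k=u_k-z_{k-1}\to x^*$. By Theorem 2, $x^*$ minimizes $g+\frac12\|\cdot-u^*\|^2$. So $-\gamma\nabla f(x^*)$ is a Fréchet subgradient of $g$ at $x^*$, which is the asserted stationarity.

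For Remark 1, compare the minimizer $x_{k+1}$ of $g+\frac12\|\cdot-u_k\|^2$ with the point $x_k$. Since $f$ is quadratic, this yields
$$(\gamma f+g)(x_k)-(\gamma f+g)(x_{k+1})\ge\tfrac12(x_{k+1}-x_k)^\top G(x_{k+1}-x_k)\ge\tfrac12\|u_{k+1}-u_k\|^2 .$$
Summing and using (4) gives (5). ∎

### A.5 Proof of Theorem 4

We need a standard fact about unstable fixed points (compare [25]).

**Lemma 2.** *Let $\mathcal D$ be patchwise NLM. For ISTA, assume that $G$ is invertible. If $u^*$ is a fixed point and $T'(u^*)$ has spectral radius greater than one, then the initial points whose orbits converge to $u^*$ form a null set.*

*Proof.* Split $\mathbb R^n=E_1\oplus E_2$ into the invariant subspaces of $T'(u^*)$ for the eigenvalues of modulus greater than one and for the rest. Choose $\epsilon>0$ and norms in which $T'(u^*)$ expands $E_1$ by at least $1+3\epsilon$ and $E_2$ by at most $1+\epsilon$. Use the maximum of the two norms. Let $B$ be a closed ball around $u^*$ on which $T-T'(u^*)$ is $\epsilon$-Lipschitz.

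Suppose that two distinct orbits remain in $B$ and initially differ by a vector in $E_1$. By induction, the $E_1$ component of their difference remains at least as large as the $E_2$ component, and grows by a factor of at least $1+2\epsilon$ per step. This is impossible. So the closed set of points whose orbits remain in $B$ meets each translate of $E_1$ at most once, and it is null by Fubini's theorem.

Every orbit converging to $u^*$ enters this set. It therefore remains to show that preimages of null sets under $T$ are null. Let $x$ have distinct entries. As $t\to\infty$, $K(tx)\to I$ and $K'(tx)\to0$ exponentially fast, so $\mathcal D'(tx)\to I$. Then $T'(tx)$ tends to $G$ for ISTA and to $\Lambda$ for ADMM. The analytic function $\det T'$ is thus not identically zero, and $T$ is a local diffeomorphism outside a null set. ∎

**Parts (a) and (b).** Let $\Theta=u-q-G\mathcal D(u)$. We use the parametric form of Sard's theorem: if the derivative of $\Theta$ with respect to $u$ and a parameter jointly is onto at every zero, then for almost every parameter $\partial_u\Theta$ is invertible at every zero. In (b), $\partial_b\Theta=-\gamma A^\top$ is already onto.

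For (a), let $\nu$ be orthogonal to the range of the derivative in $(u,H)$. Put $J=\mathcal D'(u)$ and $\delta=G\nu$. The derivative in $u$ gives $\nu=J\delta$, so $\delta=GJ\delta$. The derivative in the weight $H_{ij}=H_{ji}$ of an edge gives $\delta^\top\partial_{H_{ij}}\nabla\varphi=0$. By (10) and the envelope theorem,
$$\partial_{H_{ij}}\varphi=h^2\,\Pi_{ij}/H_{ij}.$$
Interchanging derivatives shows that every off-diagonal entry of $\Pi$ has zero derivative at $u$ in the direction $\delta$. The same holds on the diagonal, since the row sums are constant.

Therefore $J\delta=W(u)\delta$, and $\delta=GW(u)\delta$. Lemma 1 for ISTA now gives $\delta^\top(I-W(u))\delta=0$ and $A\delta=0$. Since $\Gamma$ is connected, $W(u)$ is irreducible, so $\delta$ is a multiple of $e$. As $Ae\neq0$, we get $\delta=0$ and $\nu=J\delta=0$.

**Part (c).** Let $u^*$ be the limit and $J=\mathcal D'(u^*)$. The Hessian of $\mathcal E$ at the corresponding point is $I-G^{1/2}JG^{1/2}$, whose determinant is $\det(I-GJ)\ne0$. The limit is therefore a nondegenerate critical point of $V$, and Taylor's theorem allows $\vartheta=\frac12$. By (12), for large $k$,
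$$\epsilon_k\le C\delta_k^2\le5C(\epsilon_k-\epsilon_{k+1}).$$
So $\epsilon_k$ and $\delta_k$ decay geometrically, and $u_k$ converges linearly.

Now let $\gamma<1/\|A\|^2$ and $F=(\Lambda G)^{1/2}\succ0$. At any fixed point,
$$F^{-1}T'F=I-\Lambda+FJF$$
is symmetric and positive semidefinite. By regularity, $1$ is not an eigenvalue. So either its norm is less than one, which gives the local contraction, or Lemma 2 applies. The fixed points are isolated, hence countable, so the exceptional initial points form a null set. ∎

### A.6 Proof of Theorem 5

Take the impulse $x=te_0$, and write $t^2/h^2=p\log m+\lambda$. Let $O=\{-\tau:\tau\in\mathcal P\}$, so that $\overline Z_{00}=\frac1p\sum_{i\in O}Z_{ii}$. By (10), $\Pi(x)$ minimizes
$$\mathcal J(Z)=\sum_i\Big(\log m+\sum_jZ_{ij}\log\frac{Z_{ij}}{H_{ij}}\Big)+\frac{t^2}{h^2}\big(1-\overline Z_{00}\big)$$
over $\mathcal Z$. By the log-sum inequality, the term for each row $i$ is nonnegative. Applying that inequality to the off-diagonal entries alone shows that the term is also at least $Z_{ii}\log m-\log2$. With $w=W(x)_{00}$, we obtain
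$$\mathcal J(\Pi(x))\ge p\log m-p+\lambda(1-w).$$

We compare this with two competitors. The first is $H/m$, for which $\mathcal J\le p\log m+\lambda$. The second is obtained from $H/m$ by moving every off-diagonal entry in a row or column of $O$ to the diagonal of its row. Each row in $O$ then contributes $\log m$. A row $j\notin O$, with $\mu_j=\sum_{i\in O}H_{ij}\le p$, contributes
$$\frac{1+\mu_j}m\log(1+\mu_j)\le\frac{(1+p)\mu_j}m.$$
Since $\sum_j\mu_j\le pm$, this competitor has $\mathcal J\le p\log m+p(p+1)$. Hence
$$\lambda(1-w)-p\le\min\{\lambda,\ p(p+1)\}.$$

Let $\lambda_0=4p(p+2)$, and let $t_\pm\ge0$ correspond to $\lambda=\pm\lambda_0$. Then $w\le\frac14$ at $t_-$ and $w\ge\frac34$ at $t_+$. The function $\mathcal D(te_0)_0=tw$ thus increases by at least $t_+/2$ over an interval of length at most $2\lambda_0h^2/t_+$. At some point $v$ of this segment,
$$\mathcal D'(v)_{00}\ge\frac{t_+^2}{4\lambda_0h^2}\ge\frac{\log m}{16(p+2)} .$$
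Since $\mathcal D'(v)$ is symmetric, its largest eigenvalue $\ell$ satisfies the same bound.

Now let $A=I$, and choose $b$ so that $\gamma b=v+(\gamma-1)\mathcal D(v)$. Then $v$ is a fixed point.

(a) For large $m$, we have $(1-\gamma)\ell>1$. So $v$ corresponds to a critical point of $\mathcal E$ that is not a local minimum. By (11), $\mathcal E$ is coercive, and its minimizer gives another fixed point.

(b) The map $u\mapsto u+(\gamma-1)\mathcal D(u)$ is strongly monotone, so $v$ is the only fixed point. In (6) we have $\beta<0$, so the eigenvalue $\alpha+\beta\ell$ of $T'(v)$ is less than $-1$ for large $m$. Lemma 2 completes the proof. ∎

### A.7 Proof of Theorem 6

In (6), we now have $\alpha\ge0$, $\beta>0$ and $\alpha+\beta<1$. For $\kappa>0$, the numbers $\zeta_+=\kappa(1+\alpha+\beta)$, $\zeta_-=\kappa(1+\alpha)$ and $c_0=\kappa(1-\alpha(\alpha+\beta))$ satisfy
$$\zeta_+=(\alpha+\beta)\zeta_-+c_0,\qquad\zeta_-=\alpha\zeta_++c_0. \tag{13}$$
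Since $\zeta_+>\zeta_-$, we can choose $\kappa$ so that
$$\zeta_+^2+2\zeta_-^2<1<\zeta_-^2+2\zeta_+^2. \tag{14}$$
Let $M>0$ be given by $M^2=ph^2\log n$ if $Z=\Pi$, and by $M^2=2ph^2\log n$ for the classical normalization.

Call the four pixels $(\pm r,0)$ and $(0,\pm r)$ *bright*. The patch of a bright pixel contains that pixel and the two bright pixels on the other axis, but not the opposite one. Let $b$ equal $c_0M/(1-\alpha-\beta)$ on the bright pixels and $0$ elsewhere.

Let $U_1$ be the open set of images $u$ such that

- $|u_i/M-\zeta_+|<\delta$ on the horizontal pair (the *high* pixels);
- $|u_i/M-\zeta_-|<\delta$ on the vertical pair (the *low* pixels);
- $|u_j|<1/M$ elsewhere.

Define $U_2$ by exchanging the two pairs. For bright $i$, let $\Sigma_i$ be the sum of $(u_l/M)^2$ over the bright pixels $l$ in its patch. By (14), we can fix $\delta<\zeta_-/2$ so that $U_1$ and $U_2$ have disjoint closures, and $\Sigma_i$ is uniformly below $1$ at high pixels and uniformly above $1$ at low pixels. The estimates below hold as $n\to\infty$, uniformly on $U_1\cup U_2$.

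**Kernel estimates.** Let $B$ be the set of pixels whose patches contain no bright pixel, so that $|B|\ge n-4p$. For $j,l\in B$, we have $K_{jl}=1-o(1)$.

If the patches at $i$ and $j$ have different sets of bright offsets, then $d_{ij}$ is at least a constant times $M^2$. So $K_{ij}\le n^{-c}$ for a fixed $c>0$. This applies when $i$ is bright and $j\ne i$, and also when $i\notin B$ and $j\in B$. Since $K_{ii}=1$, we have $a_i\le1$, and $Z_{ij}\le K_{ij}$ for both normalizations.

**Self-weights.** Let $i$ be bright. For the classical normalization, $K_{ij}=n^{-\Sigma_i+o(1)}$ for $j\in B$. Hence
$$1/Z_{ii}=1+o(1)+n^{1-\Sigma_i+o(1)} .$$
For $Z=\Pi$, we have $K_{ij}=n^{-\Sigma_i/2+o(1)}$ for $j\in B$. The equation for row $j\in B$ gives $a_j\sum_{l\in B}a_l=1+o(1)$, so $a_j=(1+o(1))n^{-1/2}$ on $B$. The equation for row $i$ then reads
$$a_i^2+a_i\big(n^{(1-\Sigma_i)/2+o(1)}+o(1)\big)=1,\qquad Z_{ii}=a_i^2 .$$
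In both cases, $Z_{ii}\to0$ at high pixels and $Z_{ii}\to1$ at low pixels.

**Oscillation.** It follows that $(Zu)_i=o(M)$ at high pixels and $(Zu)_i=u_i+o(M)$ at low pixels. By (6) and (13), one iteration exchanges the levels $\zeta_+$ and $\zeta_-$ of $u/M$, with error at most $(\alpha+\beta)\delta+o(1)<\delta$. At every other pixel, the new value has modulus at most $(\alpha+\beta)/M+O(Mn^{-c})<1/M$. For large $n$, the iteration therefore maps $U_1$ into $U_2$ and $U_2$ into $U_1$. No orbit starting in $U_1$ converges. ∎

## References

[1] S. V. Venkatakrishnan, C. A. Bouman and B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.

[2] S. Sreehari et al. Plug-and-play priors for bright field electron tomography and sparse interpolation. *IEEE Trans. Comput. Imaging*, 2016.

[3] A. Buades, B. Coll and J.-M. Morel. A review of image denoising algorithms, with a new one. *Multiscale Model. Simul.*, 2005.

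[4] R. G. Gavaskar, C. D. Athalye and K. N. Chaudhury. On plug-and-play regularization using linear denoisers. *IEEE Trans. Image Process.*, 2021.

[5] C. D. Athalye, K. N. Chaudhury and B. Kumar. On the contractivity of plug-and-play operators. *IEEE Signal Process. Lett.*, 30:1447–1451, 2023.

[6] A. Sinha, B. Kumar, C. D. Athalye and K. N. Chaudhury. Linear convergence of plug-and-play algorithms with kernel denoisers. arXiv:2505.15318, 2025.

[7] D. Banerjee and K. N. Chaudhury. On the Schur stability of some image reconstruction operators. arXiv:2509.06715, 2025.

[8] A. Sinha, A. Banerjee, T. Mukherjee and K. N. Chaudhury. Trainable nonexpansive denoisers for contractive image reconstruction. arXiv:2607.23347, 2026.

[9] S. H. Chan, X. Wang and O. A. Elgendy. Plug-and-play ADMM for image restoration: fixed-point convergence and applications. *IEEE Trans. Comput. Imaging*, 2017.

[10] E. T. Reehorst and P. Schniter. Regularization by denoising: clarifications and new interpretations. *IEEE Trans. Comput. Imaging*, 2019.

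[11] X. Xu, Y. Sun, J. Liu, B. Wohlberg and U. S. Kamilov. Provable convergence of plug-and-play priors with MMSE denoisers. *IEEE Signal Process. Lett.*, 2020.

[12] S. Hurault, A. Leclaire and N. Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*, 2022.

[13] Z. Fang, S. Buchanan and J. Sulam. What's in a prior? Learned proximal networks for inverse problems. *ICLR*, 2024.

[14] H. Pritchard and R. Parhi. Plug-and-play methods provably converge even with improperly trained denoisers: convergence by architectural design. arXiv:2609.33087, 2026.

[15] P. Milanfar. Symmetrizing smoothing filters. *SIAM J. Imaging Sci.*, 2013.

[16] G. Peyré, S. Bougleux and L. Cohen. Non-local regularization of inverse problems. *Inverse Probl. Imaging*, 2011.

[17] P. Arias, G. Facciolo, V. Caselles and G. Sapiro. A variational framework for exemplar-based image inpainting. *Int. J. Comput. Vis.*, 2011.

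[18] M. E. Sander, P. Ablin, M. Blondel and G. Peyré. Sinkformers: transformers with doubly stochastic attention. *AISTATS*, 2022.

[19] R. Gribonval and M. Nikolova. A characterization of proximity operators. *J. Math. Imaging Vis.*, 2020.

[20] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[21] J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 2014.

[22] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 2020.

[23] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 1970.

[24] R. Meshulam. On products of contractions. *Discrete Math.*, 1996.

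[25] J. D. Lee et al. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
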